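# Limits of corrections to the large $W$ solution of the knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams's large $W$ analysis of the knapsack problem (KP) decides each object by a formula in its value and weight, and suggests that higher-order terms could improve this formula. We determine how far short formulas can go. For instances with integer weights at most $M$ and a unique optimum, we allow formulas built from polynomials, Boltzmann factors, sign tests, and sawtooth and harmonic functions of the weight with $K$ frequencies. All constants may be tuned to the instance. For fixed $K$ and any size bound between $C\ln^2M$ and $M^{o(1)}$, the best formula misplaces $M^{1/(K+1)+o(1)}$ objects in the worst case. If distinct weights are counted instead of objects, the answer is $M^{1/(K+2)+o(1)}$. The lower bounds hold for arbitrarily large $W$. In particular, no steepest descent expansion of order $M^{o(1)}$ about the real saddle point, at any temperature, improves the exponents $1$ and $1/2$ known for the greedy solution. The upper bounds are existence results, attained by short cascades of greedy-type rules. Finally, $\Theta(\ln M/\ln\ln M)$ frequencies are necessary and sufficient for formulas of polylogarithmic size to be exact.

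## 1 Introduction

An instance of the 0-1 Knapsack Problem (KP) consists of $N$ objects with positive integer values $v_\ell$ and weights $w_\ell$, together with a weight limit $W$. Its solution is the vector $\mathbf X\in\{0,1\}^N$ that

$$\text{maximizes }\ \mathbf v\cdot\mathbf X\ \text{ subject to }\ \mathbf w\cdot\mathbf X\le W. \tag{1}$$

We write $M\ge2$ for an integer upper bound on the weights, and we assume that the solution is unique. Uniqueness can always be arranged by replacing $v_\ell$ with $2^Nv_\ell+2^{\ell-1}$, and none of our bounds depends on the size of the values.

Williams [1] wrote the partition function of the KP as a contour integral and applied the method of steepest descent for large $W$. At zero temperature the resulting occupancies become

$$X_\ell\approx H(v_\ell-\gamma_0w_\ell), \tag{2}$$

where $H$ is the step function. This is the greedy rule of Dantzig [2]. Once the single number $\gamma_0$ is known, each object is decided from its own value and weight. Williams proposed keeping higher-order terms of the expansion to obtain more accurate rules of the same kind.

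In this work, we find the limits of that program. We say that a rule *misplaces* object $\ell$ if its output differs from $X_\ell$. For short formulas, the worst-case exponent turns out to be governed by the number $K$ of frequencies in the formula. In the contour integral, these correspond to the points off the positive real axis that the formula consults.

The closest earlier results are proximity theorems. The greedy solution differs from an optimal solution on at most $2M$ objects [3, 4], and on about $\sqrt M$ distinct weights, up to a logarithmic factor [5, 6]; see also [7, 8]. We show that these exponents are the first members of two sequences, $1/(K+1)$ and $1/(K+2)$, and that every member is sharp.

Several other lines of work are related. Periodic corrections to linear programming go back to Gomory [9]. Similar sequences of exponents govern the dimension of progressions in subset sums [10, 11]. Recent algorithms use linear programming prices in auxiliary lattice coordinates [12, 13]. Short messages from which each participant decodes its part of a solution are studied as coordination complexity [14]. To our knowledge, the tradeoff proved here does not appear in these works.

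In Section 2, we define the formulas, show that they include the steepest descent corrections, and state the two theorems. In Section 3, we construct instances on which all short formulas fail. In Section 4, we construct formulas that match this lower bound. In Section 5, we let $K$ grow and recover the exact solution. Two auxiliary derivations are given in the appendices.

## 2 Occupancy Formulas for the Knapsack Problem

Let $\{x\}=x-\lfloor x+1/2\rfloor$ be the signed distance from the nearest integer, and let $\|x\|=|\{x\}|$. Fix real *frequencies* $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$. A *term of degree at most $s$* is a function

$$\operatorname{Re}\Big[\,\xi\; v^{p}\,w^{p_0}\{\theta_1w\}^{p_1}\cdots\{\theta_Kw\}^{p_K}\;e^{\beta v}\,r^w\,e^{2\pi \mathrm i(\mathbf m\cdot\boldsymbol\theta)w}\Big]. \tag{3}$$

Here $\xi\in\mathbb C$, $\beta\in\mathbb R$ and $r>0$. The exponents $p,p_0,\dots,p_K$ are nonnegative integers with sum at most $s$, and $\mathbf m\in\mathbb Z^K$ satisfies $\sum|m_k|\le s$. These parameters may differ from term to term. A *test* is a sum of one or more terms.

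A *formula with $K$ frequencies and size $s$* is a list of tests containing at most $s$ terms in total, each of degree at most $s$. On input $(v,w)$, evaluation begins with the first test. The sign of a test ($+$, $0$ or $-$) selects either an output in $\{0,1\}$ or a later test to evaluate. The whole formula, including its frequencies, may depend on the instance in any way.

This class contains the corrections proposed in [1]. At inverse temperature $\beta$, the exact average occupancy is

$$\langle x_\ell\rangle=\frac1{Z_N}\oint\frac{dz}{2\pi \mathrm i z}\,e^{F_N(z)}\,\phi_\ell(z),\qquad \phi_\ell(z)=\frac{z^{w_\ell}e^{\beta v_\ell}}{1+z^{w_\ell}e^{\beta v_\ell}},$$

where $F_N(z)=-W\ln z-\ln(1-z)+\sum_\ell\ln(1+z^{w_\ell}e^{\beta v_\ell})$ and $Z_N$ is the same integral without $\phi_\ell$. Suppose we expand to order $k$ about the real saddle point $z_0\in(0,1)$ and about $K$ further nondegenerate saddle points $z_j=|z_j|e^{2\pi\mathrm i\theta_j}$ and their conjugates. Whether we expand the integral above or differentiate the expansion of $\ln Z_N$, the estimate has the form

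$$\langle x_\ell\rangle\approx\operatorname{Re}\sum_{j=0}^K\sum_{p=0}^{2k+2}\xi_{jp}\,\big[(z\partial_z)^p\phi_\ell\big](z_j), \tag{4}$$

with coefficients that do not depend on $\ell$. The object is included if (4) exceeds a threshold.

With $y=z^we^{\beta v}$, the function $(z\partial_z)^p\phi$ equals $w^p/(1+y)^{p+1}$ times a polynomial in $y$ of degree at most $p+1$. We subtract the threshold from (4) and multiply by $\prod_j|1+y_j|^{4k+6}$, where $y_j=z_j^we^{\beta v}$. The result has degree at most $2k+3$ in each of $w$, $y_j$ and $\bar y_j$. The rule is therefore a formula with $K$ frequencies and size

$$s\le(2k+4)^{2K+3}. \tag{5}$$

Our first result bounds the accuracy of all formulas. Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $K\ge0$ and $\kappa\in\{1,2\}$, and let $s\ge\max\{K+1,\ln M\}$ be an integer with $M^{1/(K+\kappa)}\ge Cs^7$. There is an instance with weights at most $M$, a unique solution, and $W$ as large as desired, on which every formula with $K$ frequencies and size $s$ misplaces at least*

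$$\frac{M^{1/(K+\kappa)}}{Cs^4}$$

*objects. For $\kappa=2$, these objects can be taken to have distinct weights.*

A much simpler kind of formula matches this bound. A *cascade* is a sequence of stages $(G,\tau)$, where $\tau\ge0$ and

$$G(v,w)=\alpha v-\gamma_0w-\sum_{k=1}^K\gamma_k\{\theta_kw\}. \tag{6}$$

The real coefficients vary between stages, but the frequencies do not. A stage includes an object if $G>\tau$, excludes it if $G<-\tau$, and otherwise passes it to the next stage. Objects that pass every stage are excluded.

**Theorem 2.** *Let $K\ge0$. Every instance with weights at most $M$ and a unique solution has a cascade that misplaces at most*

$$C\,M^{1/(K+1)}\ln^{11}M$$

*objects. It also has a cascade whose misplaced objects have at most $CM^{1/(K+2)}\ln^{11}M$ distinct weights. Both cascades have at most $K$ frequencies, $O(\ln M)$ stages, and size $O(\ln^2M)$.*

For fixed $K$ and $C\ln^2M\le s\le M^{o(1)}$, the theorems give the following worst-case errors, up to factors $M^{o(1)}$.

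| Frequencies | Misplaced objects | Distinct weights misplaced |
|---|---|---|
| $0$ | $M$ | $M^{1/2}$ |
| $1$ | $M^{1/2}$ | $M^{1/3}$ |
| $K$ | $M^{1/(K+1)}$ | $M^{1/(K+2)}$ |

By (5), the lower bounds apply to (4) for fixed $K$ and every order $k=M^{o(1)}$, whatever the temperature and threshold.

## 3 Instances that Defeat Every Short Formula

We prove Theorem 1 by building an instance out of levels, each of which calls for its own frequency.

### 3.1 The levels

By Bertrand's postulate, we can choose an odd prime $q$ with

$$\frac{M^{1/(K+\kappa)}}{144s^4}\le q\le\frac{M^{1/(K+\kappa)}}{72s^4}. \tag{7}$$

In particular, $q\ge Cs^3/144$. For each $j\ge0$ with $q^{j+\kappa}\le M$, define *level $j$* as

$$U_j=\big\{\,w\in[1,M]\cap\mathbb Z:\ w\equiv\pm q^j \pmod{q^{j+1}}\,\big\}.$$

We call a weight *plus* or *minus* according to its sign in this congruence.

Take any $q-1$ weights from each level, with repetitions allowed. Give each object the value $v=w$, and let $W$ be the total weight of the plus objects. The collection of plus objects has value $W$, so it is optimal.

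This solution is unique. Another collection of weight $W$ would differ from it on a nonempty set of objects whose signed weights sum to zero, where plus objects count positively and minus objects negatively. Let $j$ be the lowest level in this set, and suppose it contributes $b$ objects. The signed sum is then $bq^j$ modulo $q^{j+1}$. This is nonzero because $1\le b<q$.

To make $W$ large, we add any number of objects of weight $1$, each worth more than all the original objects together, and raise $W$ by that number. Every optimal collection contains the added objects, so the solution on the original objects is unchanged.

With one frequency per level, the original objects are easy to place: the stages $(\{w/q^{j+1}\},0)$, taken in increasing order of $j$, place them all correctly. We now show that $K$ frequencies do not suffice.

### 3.2 Every formula fails on some level

Given a formula, let $h(w)$ be its output at $v=w$. We say that $h$ *errs* at a plus weight if it outputs $0$, and at a minus weight if it outputs $1$.

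**Lemma 1.** *For every formula with $K$ frequencies and size $s$, there is a level $j$ such that $h$ errs on at least $1/8$ of $U_j$.*

*Proof.* Set $J=18s^3q$ and $D=4sJ$, so that $D^{K+\kappa}\le M$ by (7). Dirichlet's simultaneous approximation theorem gives an integer $1\le\delta\le D^K$ with

$$\|\theta_k\delta\|\le 1/D\qquad(k=1,\dots,K).$$

For $K=0$ we take $\delta=1$. Write $\delta=q^ju$ with $q\nmid u$. Then $q^{j+\kappa}\le M$, so $j$ is a level. Also $J\delta\le M$.

We first claim that $h$ changes value at most $9s^3$ times along any progression $w_0+t\delta$ with $t=0,\dots,J-1$.

For integer $t$, we have $\{\theta_k(w_0+t\delta)\}=\{\theta_kw_0+t\{\theta_k\delta\}\}$. As a function of real $t\in[0,J)$, the right side is affine apart from at most one jump. Thus $[0,J)$ splits into at most $K+1$ intervals, and on each of them every term (3) agrees at the integers with a function

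$$\operatorname{Re}\big[P(t)e^{(\alpha+\mathrm i\omega)t}\big],\qquad \deg P\le s,\qquad|\omega|\le\frac{2\pi s}{D}=\frac\pi{2J}.$$

This function is annihilated by the $(s+1)$th power of $\partial_t^2-2\alpha\partial_t+\alpha^2+\omega^2$.

We count zeros by Pólya's factorization argument [15]. The function $e^{\alpha t}\cos\omega t$ is positive on $[0,J)$. If $g$ is its logarithmic derivative, then

$$\partial_t^2-2\alpha\partial_t+\alpha^2+\omega^2=(\partial_t-2\alpha+g)(\partial_t-g).$$

A test with $b$ terms is therefore annihilated by a composition of $2b(s+1)$ real first-order operators. By Rolle's theorem, $y'-gy$ has a zero between any two zeros of $y$. Moreover, a nonzero solution of $y'=gy$ has no zeros. By induction, on each interval the test either vanishes identically or has fewer than $2b(s+1)$ zeros.

Each zero accounts for at most two changes of sign between consecutive integers. Summing over tests and intervals, $h$ changes at most $4s(s+1)(K+1)+K\le9s^3$ times, as claimed.

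Next, cut $[1,M]$ into consecutive blocks of length $J\delta$. In a complete block, the multiples of $q^j$ split into progressions of difference $\delta$ and length $J$. Along each progression, $w/q^j$ cycles through all residues modulo $q$. The progression thus contains $2J/q=36s^3$ members of $U_j$, alternately plus and minus.

Group these members into $18s^3$ consecutive pairs. By the claim, $h$ is constant on at least $9s^3$ of the pairs, and each such pair contains an error. Hence $h$ errs on at least a quarter of the members of $U_j$ in every complete block.

Finally, $q^{j+1}$ divides $J\delta$, and there is at least one complete block. The complete blocks therefore contain at least half of $U_j$. ∎

### 3.3 Choosing the weights

The instance can contain only $q-1$ objects from each level. We choose them at random and apply a union bound over all possible functions $h$.

To count these functions, take $\theta_k\in[0,1)$ and note that $K<s\le M$. There are $e^{O(s^2\ln M)}$ choices for the branching, the grouping of terms into tests, and the exponents $p,p_0,\dots,p_K$. For each $k$, the list of integers $\lfloor\theta_kw+1/2\rfloor$ with $w\le M$ has at most $M^2+1$ possibilities.

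Fix these data, and in each term treat $\xi$ and $e^\beta re^{2\pi\mathrm i\,\mathbf m\cdot\boldsymbol\theta}$ as free complex variables. Together with the $\theta_k$, this gives at most $5s$ real variables. The values of the tests at $w=1,\dots,M$ are at most $sM$ polynomials in these variables, each of degree at most $M+s+1$. Their signs determine $h$.

Now $A$ real polynomials of degree at most $g$ in $n$ variables, with $A\ge n\ge2$, have at most $(50gA/n)^n$ sign patterns [16]. Since $s\ge\ln M$, the number of functions $h$ is at most $e^{C_1s^3}$ for an absolute constant $C_1$.

Draw $q-1$ weights uniformly from each level. For $\kappa=1$ we draw with replacement. For $\kappa=2$ we draw without replacement, which is possible because $|U_j|\ge2q$ in that case.

Fix $h$ and the level supplied by Lemma 1. By Hoeffding's inequality, which holds for both kinds of sampling [17], the probability that $h$ errs on fewer than $(q-1)/16$ of the draws from this level is at most $e^{-(q-1)/128}$. Since $q\ge Cs^3/144$, we have

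$$e^{C_1s^3}e^{-(q-1)/128}<1$$

for large $C$. Some choice of weights therefore makes every formula misplace at least $(q-1)/16$ objects. With (7), this proves Theorem 1. ∎

## 4 Correcting the Greedy Solution

We now prove Theorem 2. We show that linear tests can keep deciding objects until the undecided weights all lie near the zeros of a new sawtooth. We then show that this can happen only a limited number of times.

### 4.1 Exchanges

Set $\sigma_\ell=2X_\ell-1$, and define the signed weights and values

$$a_\ell=\sigma_\ell w_\ell,\qquad c_\ell=\sigma_\ell v_\ell .$$

Reversing the occupancies on a set $S$ lowers the total weight by $\sum_Sa_\ell$ and the total value by $\sum_Sc_\ell$. Uniqueness of the solution gives

$$S\neq\emptyset\ \text{ and }\ \sum_{\ell\in S}a_\ell=0\quad\Longrightarrow\quad\sum_{\ell\in S}c_\ell>0. \tag{8}$$

For a vector $x$ indexed by objects, write $|x|=\sum|x_\ell|$. A *cycle* is a nonzero vector $n$ of nonnegative integers with $a\cdot n=0$. Its *length* is $|n|$, and it is *bad* if $c\cdot n\le0$. Condition (8) excludes the bad cycles that use each object at most once.

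Let $d$ be the least positive integer with $2^d>(d+1)(2dM+1)$, so that $d=O(\ln M)$. Among any $d$ objects, two different subsets have the same cardinality and the same signed weight. Hence

$$\text{any $d$ objects support a nonzero }u\in\{0,\pm1\}^N\text{ with }a\cdot u=0\text{ and }\textstyle\sum_\ell u_\ell=0. \tag{9}$$

Since $M^{1/d}\le2$, it suffices to treat $K+1\le d$. We fix an integer $1\le Q\le13M$, to be chosen at the end, and set

$$\rho=\frac1{6dQ},\qquad R=\frac{d^3}\rho,\qquad L=4d^2R=24d^6Q.$$

After setting a few objects aside, we can extend (8) to cycles with repetitions. The proof is in Appendix A.

**Lemma 2.** *There is a set $E$ of $O(d^5L)=O(d^{11}Q)$ objects that meets the support of every bad cycle of length at most $L$.*

### 4.2 Small frequencies

Call $\theta$ *small* on a set $B$ of objects if $\|\theta a_\ell\|\le\rho$ for all $\ell\in B$. Let $\mathcal F(B)\subseteq\mathbb R^B$ be the span of the vectors $(\{\theta a_\ell\})_{\ell\in B}$ over all such $\theta$. Taking $\theta=\rho/M$ shows that $\mathcal F(B)$ contains $a$.

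These vectors respect short relations. If $u$ is an integer vector supported on $B$, then

$$a\cdot u=0\ \text{ and }\ |u|\le d\quad\Longrightarrow\quad u\perp\mathcal F(B). \tag{10}$$

Indeed, $\sum_\ell u_\ell\{\theta a_\ell\}$ is an integer of absolute value at most $d\rho<1$.

Conversely, orthogonality to $\mathcal F(B)$ allows a real vector to be rounded to cycles. The proof is in Appendix B.

**Lemma 3.** *Let $B$ be nonempty. Then $\dim\mathcal F(B)<d$, and there is a nonempty $S\subseteq B$ with $|S|<d$ and the following property. Suppose $x\in\mathbb R_{\ge0}^B$ is orthogonal to $\mathcal F(B)$, is at least $R$ on $S$, and has at most $2d$ nonzero entries outside $S$. Then $x$ is a convex combination of cycles supported on $B$, each of length at most $|x|+dR$.*

The next lemma supplies a stage that depends on the weight alone, for use when stages involving the value make no further progress.

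**Lemma 4.** *Let $B$ be nonempty and disjoint from $E$. Let $\psi\in\mathcal F(B)$ and $\Delta\ge0$ satisfy $|c_\ell-\psi_\ell|\le\Delta$ on $B$. Suppose some probability vector $\mu\perp\mathcal F(B)$ is supported on objects with $c_\ell-\psi_\ell=-\Delta$. Then there is an $f\in\mathcal F(B)$ with*

$$\max_B f=1,\qquad\min_B f\ge-1/d.$$

*Proof.* Take $S$ from Lemma 3. Choose a basis of $\mathcal F(B)$, and let $\mathbf p_\ell$ list the entries of the basis vectors at object $\ell$. Consider the point

$$\mathbf p=-\frac1{d|S|}\sum_{\ell\in S}\mathbf p_\ell .$$

Suppose first that $\mathbf p$ lies outside the convex hull of $0$ and the points $\mathbf p_\ell$, $\ell\in B$. A separating hyperplane gives $f\in\mathcal F(B)$ with

$$\min\Big\{0,\min_Bf\Big\}>-\frac1{d|S|}\sum_{\ell\in S}f_\ell\ge-\frac1d\max_Bf .$$

Thus $\max_Bf>0$, and rescaling $f$ proves the lemma.

Suppose instead that $\mathbf p$ lies in the hull. By Carathéodory's theorem, there is a vector $\nu\ge0$ with at most $d$ nonzero entries such that $|\nu|\le d|S|$ and $\mathbf 1_S+\nu\perp\mathcal F(B)$. By the same theorem, we may assume that $\mu$ has at most $d$ nonzero entries. Define

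$$x=R(\mathbf 1_S+\nu)+t\mu,\qquad t=R\,|\mathbf 1_S+\nu|\le d^2R.$$

Since $x\perp\psi$, we have

$$c\cdot x=(c-\psi)\cdot x\le t\Delta-t\Delta=0.$$

By Lemma 3, $x$ is an average of cycles in $B$ of length at most $2t+dR\le L$. One of these cycles is bad, contrary to Lemma 2. ∎

### 4.3 The cascade

The construction keeps a shrinking set $A$ of undecided objects and a list $\Gamma$ of frequencies that are small on $A$. Any vector $\psi$ in the span of $a$ and the vectors $\{\theta a\}$, $\theta\in\Gamma$, has entries $\psi_\ell=\sigma_\ell\psi(w_\ell)$ on $A$. Here $\psi(w)$ denotes the same linear combination of $w$ and the functions $\{\theta w\}$.

**Algorithm 1: Construction of the cascade from the solution $\mathbf X$**

1. Let $A$ be the set of objects outside $E$, and let $\Gamma$ be empty.
2. If $A$ is empty, stop. Otherwise, while $a$ and the vectors $\{\theta a\}$, $\theta\in\Gamma$, fail to span $\mathcal F(A)$, append to $\Gamma$ a frequency that is small on $A$ and enlarges the span. If $\Gamma$ reaches $K+1$ members, *abort*.
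3. If some $\psi\in\mathcal F(A)$ has $c-\psi>0$ on $A$, append the stage $(v-\psi(w),0)$ and stop.
4. Otherwise, choose $\psi\in\mathcal F(A)$ to maximize $\min_A(c-\psi)$, and call the maximum $-\Delta\le0$. Append the stage $(v-\psi(w),\Delta)$. Let $B$ consist of the $\ell\in A$ with $c_\ell-\psi_\ell\le\Delta$.
5. If $\mathcal F(B)$ is larger than the restriction of $\mathcal F(A)$ to $B$, set $A:=B$ and return to step 2.
6. Otherwise, take $f$ from Lemma 4 and append the stage $(f(w),1/d)$. Let $A$ consist of the $\ell\in B$ with $f_\ell\le1/d$, and return to step 2.

**The steps are well defined.** The linear program in step 4 is feasible and bounded. By duality, there is a probability vector $\mu\perp\mathcal F(A)$ supported where $c-\psi=-\Delta$. In particular, $B$ is nonempty. In step 6, $\mathcal F(B)$ equals the restriction of $\mathcal F(A)$. Hence $\mu\perp\mathcal F(B)$, Lemma 4 applies, and $f$ needs no frequency outside $\Gamma$.

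**Every decision on $A$ is correct.** Each appended stage $(G,\tau)$ satisfies $\sigma_\ell G(v_\ell,w_\ell)\ge-\tau$ on the objects outside $E$ that reach it. If $|G|>\tau$ at such an object, then $G$ has the sign $\sigma_\ell$.

**The cascade is short.** Each return from step 5 is followed by an addition to $\Gamma$, so there are at most $K+1$ such returns.

Suppose step 6 were executed $d$ times. From each execution, select an object with $f_\ell=1$. These objects are distinct, and by (9) they support a relation $u$. Consider the earliest execution whose object occurs in $u$, with its set $B$ and its vector $f$. All later objects lie in $B$ and satisfy $|f_\ell|\le1/d$. Hence

$$|f\cdot u|\ge1-\frac{d-1}d>0,$$

contrary to (10). There are therefore $O(d)$ stages, and the size of the cascade is $O(d^2)$.

### 4.4 Counting the undecided weights

If the construction does not abort, only objects of $E$ can be misplaced. Suppose it aborts with frequencies $\boldsymbol\theta=(\theta_1,\dots,\theta_{K+1})$. The cascade built so far uses only the first $K$ of them. We claim that

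$$\|\mathbf m\cdot\boldsymbol\theta\|>\frac1{2M}\qquad\text{for all nonzero }\mathbf m\in\mathbb Z^{K+1}\text{ with }|m_k|<Q. \tag{11}$$

If not, put $\varepsilon=\{\mathbf m\cdot\boldsymbol\theta\}$ and let $j$ be the last index with $m_j\ne0$. For every object that was in $A$ when $\theta_j$ was appended, the number

$$\sum_{k\le j}m_k\{\theta_ka_\ell\}-\varepsilon a_\ell$$

is an integer of absolute value at most $dQ\rho+1/2<1$. It is therefore zero. This means that $\theta_j$ did not enlarge the span, a contradiction.

Let $\mathcal W$ be the set of distinct weights in $A$ at the time of the abort. The large sieve inequality [18] states that, for real points $\alpha$ separated by at least $\eta$ modulo $1$,

$$\sum_\alpha\Big|\sum_{w\in\mathcal W}e^{2\pi\mathrm i\alpha w}\Big|^2\le(M+\eta^{-1})\,|\mathcal W|.$$

We apply it to the $Q^{K+1}$ points $\alpha=\mathbf m\cdot\boldsymbol\theta$ with $0\le m_k<Q$. By (11), we may take $\eta=1/(2M)$. Each $w\in\mathcal W$ has $\|\alpha w\|\le dQ\rho=1/6$, so each inner sum has real part at least $|\mathcal W|/2$. Thus

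$$|\mathcal W|\le\frac{12M}{Q^{K+1}}. \tag{12}$$

For $Q=\lceil(13M)^{1/(K+1)}\rceil$, the right side of (12) is less than $1$. The construction then cannot abort, and at most $|E|=O(d^{11}M^{1/(K+1)})$ objects are misplaced.

For $Q=\lceil M^{1/(K+2)}\rceil$, the misplaced objects have at most $|E|+12M^{1/(K+2)}=O(d^{11}M^{1/(K+2)})$ distinct weights. This proves Theorem 2. ∎

## 5 The Exact Solution as a Corrected Greedy Solution

In [1], a large $W$ limit leads from the dynamic programming solution to the greedy solution. By letting $K$ grow, we can measure what must be added to go back.

**Corollary.** *Let $M$ be large. Every instance with weights at most $M$ and a unique solution is solved exactly by a formula of size $O(\ln^{12}M)$ with $\lceil\ln M/\ln\ln M\rceil$ frequencies. Conversely, for each fixed $b\ge2$ and all sufficiently large $M$, there are such instances on which every exact formula of size at most $\ln^bM$ needs $\Omega\big(\ln M/(b\ln\ln M)\big)$ frequencies.*

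*Proof.* For the stated $K$, we have $M^{1/(K+1)}\le\ln M$. Theorem 2 then leaves $O(\ln^{12}M)$ misplaced objects. By (8), among objects of a given weight, every included object is worth more than every excluded one. For each weight $w_*$ of a misplaced object, we place the test $(w-w_*)^2$ before the cascade. When this test vanishes, we compare $v$ with a threshold that separates the included and excluded objects of weight $w_*$. The resulting formula is exact.

For the converse, take $s=\lceil\ln^bM\rceil$ and $K+1=\lfloor\ln M/(8\ln s)\rfloor$. Then $M^{1/(K+1)}\ge s^8\ge Cs^7$, and Theorem 1 applies with $\kappa=1$. ∎

## 6 Discussion

We began with the proposal that higher orders of steepest descent might improve the greedy rule (2). Lemma 1 shows the obstruction. An expansion about the real saddle point varies too slowly with the weight to distinguish residue classes, while the solution can depend on exactly this information. Each additional frequency lowers the worst-case exponent, and Theorem 2 shows that no instance does worse, up to logarithmic factors, than the nested congruences of Section 3.

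Three restrictions should be kept in mind. First, our results concern occupancies. The total value of the greedy solution is always within one object's value of the optimum [2], so Theorem 1 is consistent with the high value accuracies reported in [1]. Second, Algorithm 1 starts from the solution $\mathbf X$, so it does not give a faster way to solve the KP. Third, the matching formulas are cascades. We have not shown that the complex saddle points of $F_N$ supply suitable frequencies, or that estimates of the special form (4) attain the exponents for $K\ge1$.

Besides this last question, it would be interesting to know whether a single stage of the form (6) can replace the cascade, and what the exponents are for several weight constraints. We have not tried to optimize the logarithmic factors.

## 7 Conclusions

For KP instances with weights at most $M$ and a unique solution, short formulas with a fixed number $K$ of frequencies misplace $M^{1/(K+1)+o(1)}$ objects in the worst case, however large $W$ is. Corrections of subpolynomial order about the real saddle point leave the greedy exponent unchanged. Exact formulas of polylogarithmic size exist, and in the worst case they require $\Theta(\ln M/\ln\ln M)$ frequencies.

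## Appendix A: Removing Short Bad Cycles

In this appendix, we prove Lemma 2. The support reduction follows Eisenbrand and Shmonin [19]. The use of sunflowers to produce disjoint sets with equal sums follows Erdős and Sárközy [20].

Suppose a bad cycle has at least $d$ objects in its support. Take $u$ from (9) on these objects, with its sign chosen so that $c\cdot u\le0$. Since the entries of $u$ sum to zero, one of them is $-1$. Add copies of $u$ to the cycle until an entry vanishes. This gives a bad cycle of the same length with smaller support. Thus the support of every bad cycle contains that of a bad cycle of the same length on fewer than $d$ objects.

Choose a maximal family $\mathcal C$ of bad cycles of length at most $L$ whose supports are pairwise disjoint and have fewer than $d$ objects each. Let $E$ be the union of these supports. By maximality, $E$ meets every bad cycle of length at most $L$. It remains to show that $|\mathcal C|=O(d^4L)$.

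Put $b=\lfloor\log_2L\rfloor=O(d)$ and $P=2^{b+1}-1<2L$. Write each $n\in\mathcal C$ in binary as

$$n=\sum_{i=0}^b2^i\,\mathbf 1_{S_i(n)}.$$

Its *signature* is the list of the signed weights of $S_0(n),\dots,S_b(n)$. A sum of $g$ signatures has at most $(2gdM+1)^{b+1}$ possible values. We can fix $g=O(d^2)$ so that this number is at most $2^g$.

Suppose $|\mathcal C|\ge2g^2P$. Then some signature sum is shared by at least

$$2^{-g}\binom{|\mathcal C|}{g}\ge(gP)^g>g!\,(P-1)^g$$

subfamilies of size $g$. The sunflower lemma [21] states that among more than $g!(P-1)^g$ sets of size $g$, there are $P$ whose pairwise intersections all coincide. Removing the common intersection leaves $P$ disjoint nonempty subfamilies with the same signature sum $(y_0,\dots,y_b)$. Since their members are cycles, $\sum_i2^iy_i=0$.

Label these $P$ subfamilies uniformly at random, using the label $i$ exactly $2^i$ times. For each cycle $n$ in a subfamily labelled $i$, take the set $S_i(n)$. Let $S$ be the union of these disjoint sets. Its signed weight is always $\sum_i2^iy_i=0$. Summing over the cycles in the $P$ subfamilies, we find

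$$\mathbb E\,|S|=\frac1P\sum_n|n|>0,\qquad \mathbb E\sum_{\ell\in S}c_\ell=\frac1P\sum_nc\cdot n\le0.$$

By (8), however, $\sum_Sc_\ell$ is nonnegative, and it is positive whenever $S$ is nonempty. This is a contradiction. Hence $|\mathcal C|<2g^2P=O(d^4L)$. ∎

## Appendix B: Rounding to Cycles

In this appendix, we prove Lemma 3. We use Banaszczyk's transference theorem [22] in the following form. If every nonzero vector in the dual of a rank-$n$ lattice has Euclidean length greater than $\eta$, then the lattice contains $n$ linearly independent vectors of length at most $n/\eta$.

Let $S$ be a maximal subset of $B$ whose signed weights satisfy no nontrivial relation with coefficients $0,\pm1$. It is nonempty, and $|S|<d$ by (9). For each $\ell\in B\setminus S$, maximality gives a vector $r^\ell$ with entries $0,\pm1$, supported on $S\cup\{\ell\}$, such that $r^\ell_\ell=1$ and $a\cdot r^\ell=0$.

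By (10), $r^\ell\perp\mathcal F(B)$. A member of $\mathcal F(B)$ is therefore determined by its entries on $S$, which gives $\dim\mathcal F(B)<d$. Also, the vector

$$y=x-\sum_{\ell\in B\setminus S}x_\ell\,r^\ell$$

is supported on $S$ and orthogonal to $\mathcal F(B)$. We will write it as a real combination of short integer relations.

Work in $\mathbb R^S$, starting with $U=\operatorname{span}(a)$. As long as some $z\in\mathbb Z^S$ has a nonzero projection onto $U^\perp$ of length at most $\rho/d$, adjoin $z$ to $U$. The process ends with $U=\operatorname{span}(a,z^1,\dots,z^k)$ for some $k<d$. In this ordering, the Gram–Schmidt vector of each $z^i$ has length at most $\rho/d$.

By subtracting integer multiples of $z^{i-1},\dots,z^1$ in turn, we may assume that the coefficients of $z^i$ along their Gram–Schmidt vectors are at most $1/2$ in absolute value. Let $\vartheta_ia$ be the component of $z^i$ along $a$. Then $\vartheta_ia-z^i$ has Euclidean length at most $\rho/\sqrt d$, so

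$$\sum_{\ell\in S}|\vartheta_ia_\ell-z^i_\ell|\le\rho.$$

Every signed weight in $B$ is a $0,\pm1$ combination of those in $S$. Hence $\vartheta_i$ is small on $B$, and $\{\vartheta_ia\}$ equals $\vartheta_ia-z^i$ on $S$. Since $y$ is orthogonal to this vector and to $a$, we conclude that $y\in U^\perp$.

The subspace $U$ is spanned by integer vectors. The lattice $\mathbb Z^S\cap U^\perp$ therefore spans $U^\perp$, and its dual is the projection of $\mathbb Z^S$ onto $U^\perp$. By construction, the dual has no nonzero vector of length at most $\rho/d$. The transference theorem gives a basis $u^1,\dots,u^n$ of $U^\perp$, with $n<d$, consisting of integer vectors of Euclidean length at most $d^2/\rho$. (The basis is empty if $U^\perp=0$.) Thus, for some real numbers $\lambda_i$,

$$x=\sum_{\ell\in B\setminus S}x_\ell\,r^\ell+\sum_{i=1}^n\lambda_iu^i.$$

Round each coefficient at random to its floor or ceiling, preserving its mean. The result is an integer vector orthogonal to $a$ with expectation $x$. Outside $S$ its entries are nonnegative, and at most $2d$ of them change, each by less than $1$. On $S$, each entry changes by at most

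$$2d+(d-1)\,d^2/\rho<R,$$

and so remains positive. Every outcome is therefore a cycle. Its length is at most $|x|+(d-1)R+2d\le|x|+dR$. ∎
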